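# The Price of Conditioning on a Proxy in Proximal Causal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxies of an unmeasured confounder are natural candidates for explaining who benefits from a treatment. The P-learner of Sverdrup and Cui (2023) attains an oracle rate for treatment effects given ordinary covariates, and its authors suggest reaching effects given a proxy through a suitable doubly robust score. We show that such scores do not exist in general, and ask how much robustness can be had without them. We propose a loss that is not a pseudo-outcome regression and prove nearly matching minimax bounds for learning from black-box estimates of the two bridge functions. In the worst case, nothing improves on plug-in regression, even if the second bridge is known exactly. For an outcome proxy with known Gaussian or stable noise, the optimal error is a weighted geometric mean of the plug-in and oracle errors, plus the usual product of nuisance errors. We compute the weights. Cauchy noise preserves the oracle exponent, and Gaussian noise does not.

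## 1. Introduction

Proximal causal inference divides the measured covariates into common causes $X$, a treatment proxy $Z$ and an outcome proxy $W$. It removes the bias from an unmeasured confounder $U$ by means of two bridge functions, $h^*$ and $q^*$ (Miao et al., 2018; Tchetgen Tchetgen et al., 2020; Cui et al., 2023). Sverdrup and Cui (2023) learn the conditional average treatment effect (CATE) given $X$ by regressing a doubly robust score on $X$. The errors $\epsilon_h$ and $\epsilon_q$ of the estimated bridges enter the bias of this P-learner only through their product.

This estimand leaves out the very variables that were selected for being informative about $U$. In their application to intensive care, these include blood gas measurements. Sverdrup and Cui therefore close by proposing the CATEs given $(X,Z)$ and given $(X,W)$, and leave open the derivation of doubly robust scores for them. We ask a more basic question: *how much of the P-learner's robustness can any method retain once a proxy joins the conditioning set?*

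Proposition 1 shows that the desired scores are unavailable. For $Z$, one can exist only if adjusting for the measured covariates already removes the confounding. Theorem 1 expresses the minimax risk through a modulus of the law of the proxy given $U$. Corollary 1 and Theorem 2 evaluate this modulus. For example, take $\epsilon_h=\epsilon_q=n^{-1/4}$, a very smooth CATE, and a confounder on the circle. The optimal error given $(X,W)$ is then about $n^{-1/2}$ for Cauchy noise and $n^{-3/8}$ for Gaussian noise. For the worst proxies it is $n^{-1/4}$.

### 1.1. Why a Proxy Is Not Another Covariate

A squared loss multiplies the score by a candidate function $g$. If $g$ depends on $X$ alone, it passes through expectations given $(U,X)$. If it depends on $W$, it shares its measurement noise with $h^*$, and in general

$$\mathbb E[g\,h^*\mid U,X]\ne \mathbb E[g\mid U,X]\;\mathbb E[h^*\mid U,X].$$

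Bias correction needs the right-hand side. Two independent measurements of $W$ would provide it. The cost of imitating two measurements with one determines our rates.

### 1.2. Previous Work

Qi et al. (2023) identify the CATE given $(X,Z)$ from $h^*$ and the CATE given $(X,W)$ from $q^*$. Their doubly robust method covers treatment rules based on $X$ alone. Shen and Cui (2023) combine the two plug-in rules, and Schott (2026) identifies interventional distributions that include the proxies. Yang et al. (2023) give a general construction of pseudo-outcomes and apply it to the proximal CATE. Bozkurt et al. (2026) obtain doubly robust proximal effects given a subvector of $X$. We know of no earlier minimax bound for the CATE given a proxy. Known measurement mechanisms are used for causal adjustment by McCaffrey et al. (2013) and Kuroki and Pearl (2014), and Liu and Ghassami (2026) study policy design under measurement error.

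Our notion of optimality is the structure-agnostic one of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), and the product term in our lower bound follows their line of argument. Our loss belongs to the framework of Foster and Syrgkanis (2023). Trading bias against variance through a modulus and its dual goes back to Donoho (1994); see also Hirshberg and Wager (2021). Range conditions for root-$n$ estimation of a single functional appear in Severini and Tripathi (2012) and Bennett et al. (2022). Our contributions are the impossibility results, the identification of the modulus that governs this problem, and its exponents.

## 2. CATE Estimation Given a Proxy

### 2.1. Setup

We observe $n\ge3$ independent copies of $O=(X,Z,W,A,Y)$, with $A\in\{0,1\}$ and a nondegenerate $X\in[0,1]^d$. All spaces are standard Borel. Fix $M\ge5$.

**Assumption 1.** $Y=Y(A)$, $|Y(a)|\le1$, $P(A=a\mid U,X)\ge1/M$, and $(Z,A)\perp(W,Y(0),Y(1))\mid U,X$. Both proxies are complete: for $V\in\{Z,W\}$, each $a$ and square-integrable $F$, the equation $\mathbb E[F(U,X)\mid V,A=a,X]=0$ implies $F=0$.

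**Assumption 2.** There are functions $h^*,q^*$ bounded by $M$ such that

$$\mathbb E[h^*(W,a,X)\mid U,X]=\mathbb E[Y(a)\mid U,X],\qquad \mathbb E[1\{A=a\}q^*(Z,a,X)\mid U,X]=1.$$

Under Assumption 1 these are equivalent to the usual observed-data bridge equations. For $V\in\{Z,W\}$, the target is

$$\tau_V(x,v)=\mathbb E[Y(1)-Y(0)\mid X=x,V=v].$$

By Qi et al. (2023), $\tau_Z$ is the regression of $h^*(W,1,X)-h^*(W,0,X)$ on $(X,Z)$, and $\tau_W$ is the regression of $(-1)^{1-A}q^*(Z,A,X)Y$ on $(X,W)$. *Plug-in regression* substitutes an estimated bridge into these formulas.

### 2.2. Doubly Robust Scores

A doubly robust score $\Gamma(O;h,q)$ would satisfy $\mathbb E[\Gamma\mid X,V]=\tau_V$ whenever $h=h^*$ or $q=q^*$. In particular, $\Gamma(O;0,q^*)$ would be valid for all outcome mechanisms, and $\Gamma(O;h^*,0)$ for all treatment mechanisms. The next result excludes this, even if the score may depend on the whole of the mechanism that is held fixed.

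**Proposition 1.** *Consider laws satisfying Assumptions 1–2, and an integrable function $\Gamma(O)$.*

*(a) Fix the law of $(X,U,Z,W,A)$, with $P(A=1\mid U,Z,X)$ bounded away from zero. If $\mathbb E[\Gamma\mid X,Z]=\tau_Z$ for all admissible $\pm1$-valued potential outcomes, then $A\perp U\mid X,Z,W$.*

*(b) Fix the law of $(W,Y(0),Y(1))$ given $(U,X)$. Let $Z$ range over the values of $U$ and one extra symbol $\star$. If $\mathbb E[\Gamma\mid X,W]=\tau_W$ for all admissible laws of $(X,U,Z,A)$, then*

$$\mathbb E[Y(1)-Y(0)\mid U,W,X]=\mathbb E[\Gamma(X,\star,W,0,Y(0))\mid U,W,X].$$

The conclusion of (b) says that the effect can be read from the control outcome alone. It fails, for instance, whenever $Y(0)\perp U\mid W,X$ and $U$ modifies the effect given $(W,X)$. All proofs are in the Appendix.

### 2.3. A Loss Function for CATEs Given a Proxy

To do better than plug-in regression we use information about the proxy being conditioned on. A *channel* is the law of a pair $(U_0,V_0)$, with marginals $\nu$ and $\mu$. It defines the adjoint operators

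$$Bg(u)=\mathbb E[g(V_0)\mid U_0=u],\qquad B^*\psi(v)=\mathbb E[\psi(U_0)\mid V_0=v].$$

We require $B^*$ to be injective on $L^2(\nu)$. Norms of functions of $u$ or $v$ refer to $\nu$ or $\mu$. The unmarked norm $\|\cdot\|$ is that of $L^2(dx\otimes\mu)$.

**Assumption 3.** $(X,U)$ has an unknown density with values in $[1/2,2]$ relative to $dx\otimes\nu$. Given $U$, the proxy $V$ is drawn from a known channel, independently of $X,A,Y(0),Y(1)$ and the other proxy.

**Assumption 4.** The map $x\mapsto\tau_V(x,\cdot)\in L^2(\mu)$ has Hölder norm of order $s>0$ at most $M$.

The mechanism of the other proxy is unknown, and no nuisance function need be smooth in $x$. The norm $\|\cdot\|$ is equivalent to that of $L^2(P)$. We treat both targets at once with the following notation.

| Target | $f^*,\ \hat f$ (the bridge that depends on $V$) | $\epsilon$ (plug-in error) | $\epsilon'$ (error of $\hat f$) |
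|---|---|---|---|
| $\tau_Z$ | $q^*,\ \hat q$ | $\epsilon_h$ | $\epsilon_q$ |
| $\tau_W$ | $h^*,\ \hat h$ | $\epsilon_q$ | $\epsilon_h$ |

By Bayes' rule, $\tau_V(x,\cdot)$ has the form $B^*(pF)/B^*p$ with $1/2\le p\le2$ and $|F|\le2$. Let $g_1,\dots,g_J$ be bounded orthonormal functions such that every such ratio is within $n^{-1/2}$, in $L^2(\mu)$, of an element of their span that is bounded by $M$. In our examples $J$ is constant or $n^{o(1)}$.

Split $[0,1]^d$ into $m^d$ equal cubes. Let $\mathcal S$ consist of the functions $g(x,v)=\sum_jc_j(x)g_j(v)$ whose coefficients $c_j$ are polynomials of coordinate degree at most $\lfloor s\rfloor$ on each cube.

**Algorithm 1** (with tuning parameters $m$ and $t$).

**Step 1.** On a separate sample, compute estimates $\hat h,\hat q$ bounded by $M$.

**Step 2.** For each $j,a,x$, choose $k_j(\cdot,a,x)\in L^2(\mu)$ to minimize, to within $t$, the convex function

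$$k\mapsto\|Bg_j\cdot B\hat f(\cdot,a,x)-Bk\|_1+t\|k\|_2. \tag{1}$$

Taking the first suitable member of a countable dense set makes the choice measurable. For $g\in\mathcal S$, put $(g\diamond\hat f)_a=\sum_jc_j(X)k_j(V,a,X)$.

**Step 3.** Write $\hat h_a=\hat h(W,a,X)$ and $\hat q_a=\hat q(Z,a,X)$, and define

$$\begin{aligned}
\ell_Z(g)&=\sum_a(-1)^{1-a}\big[1\{A=a\}(g\diamond\hat q)_a\,(Y-\hat h_a)+g\,\hat h_a\big],\\
\ell_W(g)&=\sum_a(-1)^{1-a}\big[1\{A=a\}\hat q_a\{gY-(g\diamond\hat h)_a\}+(g\diamond\hat h)_a\big].
\end{aligned}$$

With $\mathbb P_n$ the sample mean and $C_0=C_0(d,s,M)$ a large constant, return

$$\hat\tau\in\arg\min\{\mathbb P_n[g^2-2\ell_V(g)]:g\in\mathcal S,\ \|g\|_\infty\le C_0\}.$$

If $\diamond$ were ordinary multiplication, this would be the P-learner's loss up to a constant. Step 2 instead builds a product that is approximately multiplicative after conditioning on $U$.

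## 3. Minimax Bounds

Define

$$\mathfrak R_V=\sup_{\hat h,\hat q}\ \inf_{\hat\tau}\ \sup_P\ \mathbb E_P\|\hat\tau-\tau_V\|^2.$$

The outer supremum is over the sample space of the other proxy and over fixed functions $\hat h,\hat q$ bounded by $M$. The estimator may use these functions, the channel and the data in any way. The inner supremum is over laws that satisfy Assumptions 1–4 and have bridges with

$$\|\hat h-h^*\|_\infty\le\epsilon_h,\qquad\|\hat q-q^*\|_\infty\le\epsilon_q.$$

Lower bounds for $\mathfrak R_V$ remain valid when the nuisance errors are measured in $L^2$ or the channel is unknown.

Let $\mathcal F_W=\{f:\|f\|_\infty\le M\}$. Let $\mathcal F_Z$ consist of those $f\in\mathcal F_W$ with $Bf>1$ and $(Bf-1)(Bf'-1)=1$ for some $f'\in\mathcal F_W$. This says that the propensities $1/Bf$ and $1/Bf'$ sum to one. Hence $f^*(\cdot,a,x)\in\mathcal F_V$ for both targets. For $0<t\le1$, set

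$$\omega_V(t)=t\vee\sup\Big\{M^{-1}\|B^*(\psi\cdot Bf)\|_2:\ f\in\mathcal F_V,\ \|\psi\|_\infty\le1,\ \|B^*\psi\|_2\le t\Big\}.$$

Here $\psi$ is a latent error that the proxy barely registers. The modulus measures how visible it can become after multiplication by a latent regression or inverse propensity $Bf$.

We have $t\le\omega_V(t)\le1$. The function $\omega_V$ is nondecreasing, and rescaling $\psi$ shows that $\omega_V(t)/t$ is nonincreasing. Thus $\omega_V$ is continuous. Let $r_n=n^{-s/(2s+d)}$ be the oracle rate. For $\epsilon\in[r_n,1]$ there is then a unique $\rho_n\in[r_n,\epsilon]$ with

$$\rho_n=\epsilon\,\omega_V(t_n),\qquad t_n=\epsilon^{-1}n^{-1/2}\rho_n^{-d/(2s)}. \tag{2}$$

Note that $n^{-1/2}\le t_n\le r_n/\epsilon\le1$.

**Theorem 1.** *Let $V\in\{Z,W\}$ and $\epsilon_h,\epsilon_q\in[r_n,1]$. For every channel,*

$$c\,(\rho_n+\epsilon_h\epsilon_q)^2\ \le\ \mathfrak R_V\ \le\ CJ\log n\;(\rho_n+\epsilon_h\epsilon_q)^2,$$

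*where $c,C>0$ depend only on $(d,s,M)$. Algorithm 1 attains the upper bound with $m=\lceil\rho_n^{-1/s}\rceil$ and $t=t_n$. If $\rho_n\ge2r_n$, then $\mathfrak R_V\ge c\rho_n^2$ also when $\epsilon'=0$.*

The lower bounds do not require a finite $J$. The product $\epsilon_h\epsilon_q$ is the familiar doubly robust term. What changes is that $r_n$ is replaced by $\rho_n$, which depends on the error of one bridge and cannot be reduced by improving the other.

**Corollary 1.** *Let $V\in\{Z,W\}$, $\epsilon'\in[0,1]$ and $Cr_n\log n\le\epsilon\le1$. For each $n$ there is a channel on four points with $\mathfrak R_V\asymp\epsilon^2$, and plug-in regression attains this rate. There is also a single channel, independent of $n$, with $\mathfrak R_V\ge c\epsilon^2/\log^2n$.*

So complete proxies, bounded bridges and $o(n^{-1/4})$ nuisance errors do not yield an oracle bound for either target, whatever the method.

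## 4. Exact Exponents for Additive Noise

**Theorem 2.** *Let $V=W$. For each of the following channels one can take $J=n^{o(1)}$. In (a) and (b), $\omega_W(t)=t^{\theta+o(1)}$ as $t\to0$.*

*(a) If $(U_0,W_0)$ is standard bivariate normal with squared correlation $R\in(0,1)$, then*

$$\theta=\frac{\operatorname{artanh}\{\gamma/(1+R)\}}{\operatorname{artanh}\gamma}\in(1/2,1),\qquad\gamma=\sqrt{\frac{1-R}{1+R}}.$$

*(b) If $U_0$ is uniform on the circle and $W_0=U_0+\xi \pmod{2\pi}$, with $\xi$ independent and symmetric $\alpha$-stable, $0<\alpha\le2$, then*

$$\theta=\min\{1,2^{1-\alpha}\}.$$

*(c) If $\xi$ in (b) is any infinitely divisible variable whose wrapped density is $C^\infty$, then $\omega_W(t)\le t^{1/2-o(1)}$.*

Solving (2) in cases (a) and (b) gives, for $\epsilon_h,\epsilon_q\in[r_n,1]$,

$$\boxed{\ \mathfrak R_W^{1/2}=n^{o(1)}\big(r_n^{\,w}\,\epsilon_q^{\,1-w}+\epsilon_h\epsilon_q\big),\qquad w=\frac{\theta(2s+d)}{2s+\theta d}.\ }$$

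Suppose $\epsilon_q$ is polynomially larger than $r_n$ and $\epsilon_h$ decays polynomially. Then Algorithm 1 improves polynomially on the plug-in error $\epsilon_q$. When $\theta<1$, however, every estimator misses the oracle rate by a polynomial factor, even with $h^*$ known.

This loss occurs in the ordinary Gaussian measurement model, where reliability $R=1/2$ gives $\theta\approx0.616$. On the circle, Cauchy noise is the boundary at which the loss begins. By (c), Gaussian noise is the worst among smooth infinitely divisible laws.

**Remark 1.** Since $\omega_Z\le\omega_W$, the upper bounds also hold for $Z$. The Gaussian lower bounds do not, for the following reason. For a Gaussian channel and bounded $f$, the function $Bf$ is entire of order at most two. If $f\in\mathcal F_Z$, then $Bf-1$ has no zeros, so it is the exponential of a quadratic by Hadamard's theorem. It and its reciprocal are positive and bounded on the real line, so it is constant. Under Assumption 3, a Gaussian $Z$ with bounded bridges for both arms thus forces $A\perp U\mid X$.

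## 5. Discussion and Extensions

The P-learner cannot be extended to effects given a proxy by changing its score. It can be extended by changing the product in its loss, and Theorem 1 shows that this recovers essentially all the robustness that is available.

Our positive result is narrower than our negative ones. It uses a known channel, uniform nuisance errors, and tuning based on $s$ and $\epsilon$. Assumption 3 also excludes a direct effect of the conditioned proxy on treatment or outcome. The two bounds differ by the factor $J\log n$, which can be large for rough channels. Estimating the channel, adaptive tuning and numerical performance remain to be studied.

## A. Proof of Proposition 1

**(a)** Put $L=(X,Z,W)$ and $e=P(A=1\mid U,Z,X)$, which equals $P(A=1\mid U,L)$. Let $\pi=\mathbb E[e\mid L]$. Write $\Gamma=\Gamma_0(A,L)+Y\Gamma_1(A,L)$.

Give $Y(0)$ conditional mean zero and $Y(1)$ conditional mean $\beta(U,W,X)$. Subtracting the hypothesis for $\beta=0$ gives

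$$\mathbb E[\chi(X,Z)(A\Gamma_1-1)\beta]=0\quad\text{for all bounded }\chi.$$

For $|\phi|\le1$, both $\beta=\phi(W,X)$ and $\beta=\mathbb E[\phi(W,X)\mid U,X]$ are admissible, with outcome bridge $a\phi$. The first choice yields $\mathbb E[A\Gamma_1\mid L]=1$, so $A\Gamma_1=A/\pi$.

The second choice shows that the bounded function $F=\mathbb E[\chi\,(A/\pi-1)\mid U,X]$ satisfies $\mathbb E[F\mid W,X]=0$. Completeness, applied to $F/P(A=1\mid U,X)$, gives $F=0$. As $\chi$ is arbitrary, $\mathbb E[A/\pi\mid U,Z,X]=1$. Equivalently, $\mathbb E[1/\pi\mid U,Z,X]=1/e$.

Hence $\mathbb E[1/\pi]=\mathbb E[1/e]$. Since $\pi=\mathbb E[e\mid L]$, the equality case of Jensen's inequality gives $e=\pi$.

**(b)** Let $P_0$ be an admissible law of $(X,U)$, and let $\psi(x,u)$ have mean zero and satisfy $|\psi|\le1/2$. Introduce a binary variable $S$. Give $(X,U,A,S)$ density $1/4$ relative to $P_0$ times counting measure, except at $A=S=0$, where the density is $(1+\psi)/4$. Set $Z=U$ if $S=1$ and $Z=\star$ otherwise.

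Then $Z$ is complete, and $W$ remains complete because the reweighting is bounded above and below. Both propensities are at least $1/3$, and $\{4+\psi(x,z)\}1\{z\ne\star\}$ is a treatment bridge. So the law is admissible.

Let $T=\Gamma(X,\star,W,0,Y(0))-Y(1)+Y(0)$. Subtracting the hypothesis for $\psi=0$ gives $\mathbb E_0[\psi\,\chi(X,W)T]=0$ for all bounded $\chi$. Thus $\mathbb E[\chi T\mid U,X]$ is constant for each $\chi$. Multiplying $\chi$ by the indicator of a nontrivial event in $X$ shows that the constant is zero. Hence $\mathbb E[T\mid U,W,X]=0$. ∎

## B. Proof of Theorem 1

Write $\rho=\rho_n$, $t=t_n$ and $m=\lceil\rho^{-1/s}\rceil$. By (2),

$$\epsilon^2t^2\le m^d/n\le2^d\epsilon^2t^2,\qquad\epsilon t\le r_n\le\rho. \tag{3}$$

### B.1. Upper Bound

*Duality.* For $f\in\mathcal F_V$,

$$\|Bg_j\,Bf-Bk\|_1+t\|k\|_2=\max_{\|\psi\|_\infty\le1,\ \|y\|_2\le t}\big\{\langle B^*(\psi Bf),g_j\rangle+\langle y-B^*\psi,k\rangle\big\}.$$

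The maximum is over a convex, weakly compact subset of $L^2(\nu)\times L^2(\mu)$. The expression is continuous and affine in $(\psi,y)$ and in $k$. By Sion's minimax theorem, the infimum over $k$ may be taken first. It equals $-\infty$ unless $y=B^*\psi$. The infimum of the left side is therefore at most $M\omega_V(t)$.

Exchanging $\hat f$ and $f^*$ changes (1) by at most $\epsilon'$. Hence, for all $j,a$ and almost all $x$,

$$\|Bg_j\,Bf^*-Bk_j\|_1+t\|k_j\|_2\le\Delta:=(M+1)\omega_V(t)+2\epsilon'. \tag{4}$$

Note that $\epsilon\Delta=(M+1)\rho+2\epsilon_h\epsilon_q$.

*Bias.* Let $\ell_a(g)$ be the bracket for arm $a$ in Step 3, and let $k=(g\diamond\hat f)_a$. Conditioning on $(U,X)$ and using Assumptions 1–3 gives

$$\mathbb E[\ell_a(g)-gY(a)]=\mathbb E[\delta_a\,(Bg\,Bf^*-Bk)],$$

where

$$\delta_a=\begin{cases}\mathbb E[1\{A=a\}(\hat q_a-q^*_a)\mid U,X],&V=W,\\ P(A=a\mid U,X)\,\mathbb E[\hat h_a-h^*_a\mid U,X],&V=Z.\end{cases}$$

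The first case uses $\mathbb E[gY(a)\mid U,X]=Bg\,Bh^*$. The second uses $P(A=a\mid U,X)\,Bq^*=1$. In both cases $|\delta_a|\le\epsilon$. By (4),

$$|\mathbb E[\ell_V(g)-g\tau_V]|\le4\epsilon\Delta\int\sum_j|c_j(x)|\,dx\le4\sqrt J\,\epsilon\Delta\,\|g\|. \tag{5}$$

*Approximation.* Apply tensor Lagrange interpolation to $x\mapsto\tau_V(x,\cdot)$ on each cube. It reproduces Taylor polynomials and has bounded Lebesgue constant, so its error is at most $Cm^{-s}$. By continuity, each nodal value is a limit of the ratios in Section 2.3. Replace it by an element of the span of the $g_j$ that is bounded by $M$ and within $2n^{-1/2}$ of it. This yields $\bar\tau\in\mathcal S$ with $\|\bar\tau\|_\infty\le C_0$ and $\|\bar\tau-\tau_V\|\le C\rho$.

*Variance.* The space $\mathcal S$ has dimension $D\le CJm^d$ and an orthonormal basis of products $c(x)g_j(v)$. By (4) and $\Delta/t\ge1$, each basis element $g$ has $\mathbb E\{\ell_V(g)-g\bar\tau\}^2\le C(\Delta/t)^2$. Let

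$$\Xi=\sup_{g\in\mathcal S,\ \|g\|=1}|(\mathbb P_n-P)\{\ell_V(g)-g\bar\tau\}|.$$

Since $\ell_V$ is linear, summing over the basis and using (3) gives

$$\mathbb E\,\Xi^2\le CD\Delta^2/(nt^2)\le CJ\epsilon^2\Delta^2.$$

*Conclusion.* Put $g=\hat\tau-\bar\tau$. The optimality of $\hat\tau$ and (5) give

$$\mathbb P_ng^2\le2\mathbb P_n\{\ell_V(g)-g\bar\tau\}\le C\|g\|\,(\Xi+\sqrt J\epsilon\Delta+\rho).$$

Let $\zeta$ be the supremum of $\{(Pg^2)^{1/2}-2(\mathbb P_ng^2)^{1/2}\}_+$ over elements of $\mathcal S$ bounded by $2C_0$. Theorem 11.2 of Györfi et al. (2002), with the volumetric covering bound in dimension $D$, gives

$$P(\zeta>y)\le3(1+C/y)^De^{-cny^2}.$$

Hence $\mathbb E\zeta^2\le CD\log n/n\le CJ\rho^2\log n$. Since $\|g\|^2\le2Pg^2\le16\mathbb P_ng^2+4\zeta^2$, we obtain

$$\|g\|^2\le C(\Xi^2+J\epsilon^2\Delta^2+\rho^2+\zeta^2).$$

Taking expectations and adding the approximation error proves the upper bound.

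### B.2. Lower Bound

All potential outcomes below are $\pm1$-valued and are drawn independently with the stated conditional means. The proxy $V$ is drawn from the channel, so it is complete because $B^*$ is injective. The other proxy reveals $U$ with positive conditional probability, so it is complete as well.

Fix a nonzero smooth function $\phi$ supported inside $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. For signs $\sigma_i$ indexed by $i\in\{0,\dots,m-1\}^d$ and a small constant $\eta\le1/2$, put

$$\phi_\sigma(x)=\eta\sum_i\sigma_i\phi(mx-i).$$

Its Hölder norm is at most $C\eta m^s$.

We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form. Suppose the target on cube $i$ depends only on $\sigma_i$. Suppose also that flipping one sign changes the target by at least $c\rho^2m^{-d}$ in squared norm, and changes the law of one observation by at most $C/n$ in $\chi^2$ divergence. Then the minimax risk is at least $c'\rho^2$.

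**The term $\rho^2$ when $\rho\ge2r_n$.** By (3), $\omega_V(t)=\rho/\epsilon\ge2t$, so $\omega_V(t)$ equals the supremum in its definition. Take a nearly extremal pair $(f,\psi)$, multiply $\psi$ by $\epsilon$, and put $F=Bf/M$. Then

$$|F|\le1,\quad|\psi|\le\epsilon,\quad\|B^*\psi\|_2\le\epsilon t\le\rho/2,\quad 3\rho/4\le\|B^*(\psi F)\|_2\le\rho. \tag{6}$$

*Case $V=Z$.* Let $(X,U)\sim dx\otimes\nu$ and $P(A=1\mid U,X)=1/Bf(U)$. Both propensities are at least $1/M$. Take $q^*=\hat q$ equal to $f$ in arm 1 and to its partner $f'$ in arm 0.

Let $W$ equal $U$ or $\star$ according to an independent fair coin. Give $Y(a)$ conditional mean $a\phi_\sigma(X)\psi(U)F(U)1\{W=\star\}$. Then

$$h^*(w,a,x)=a\phi_\sigma(x)\psi(w)F(w)1\{w\ne\star\}$$

is an outcome bridge within $\epsilon$ of $\hat h=0$. The target is $\tau_Z=\phi_\sigma B^*(\psi F)/2$. By (6) it has the required separation, and it satisfies Assumption 4 for small $\eta$.

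The observed law depends on $\sigma$ only on $\{A=1,W=\star\}$. There $(X,Z,Y)$ has density

$$\tfrac14\{B^*(1/Bf)+y\,\phi_\sigma B^*\psi/M\}\ge1/(8M).$$

One flip therefore has $\chi^2$ divergence at most $Cm^{-d}\epsilon^2t^2\le C/n$.

*Case $V=W$.* Give $(X,U,A,S)$ density $1/4$ relative to $dx\otimes\nu$ times counting measure, except at $A=S=0$, where the density is $(1+\phi_\sigma\psi)/4$. This integrates to one because $\int\phi=0$. Let $Z=U$ if $S=1$ and $Z=\star$ otherwise.

The density of $(X,U)$ is $1+\phi_\sigma\psi/4$, and both propensities are at least $1/3$. The function

$$q^*(z,a,x)=\{4+\phi_\sigma(x)\psi(z)\}1\{z\ne\star\}$$

is a treatment bridge within $\epsilon$ of $\hat q=4\cdot1\{z\ne\star\}$. Give $Y(a)$ conditional mean $aF(U)$, so that $h^*=\hat h=af/M$. Bayes' rule gives

$$\tau_W=B^*F+\frac{\phi_\sigma H}{4+\phi_\sigma B^*\psi},\qquad H=B^*(\psi F)-B^*\psi\,B^*F.$$

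By (6), $\rho/4\le\|H\|_2\le3\rho/2$. The maps $y\mapsto y/(4+by)$ have derivatives of each order bounded uniformly over $|y|,|b|\le1$. The Hölder norm of $\tau_W$ is therefore at most $1+C\eta m^s\rho$, which is at most $M$ for small $\eta$. One flip changes $\tau_W$ by at least $|\phi_\sigma H|/2$ on its cube, which gives the required separation.

The observed law depends on $\sigma$ only on $\{A=0,Z=\star\}$. There $(X,W,Y)$ has density $(1+\phi_\sigma B^*\psi)/8$. One flip again has $\chi^2$ divergence at most $C/n$.

In both cases Assouad's lemma gives $\mathfrak R_V\ge c\rho^2$. Both constructions have $\hat f=f^*$, which proves the claim for $\epsilon'=0$.

For the two remaining bounds, let $X$ be uniform, let $U\sim\nu$, and let the other proxy equal $U$. Make $(U,Z,W)$ independent of everything else, and take $\hat h=0$ and $\hat q=2$. The bridges are then the ordinary outcome regression and inverse propensity.

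**The term $r_n^2$.** Let $A$ be a fair coin, and give $Y(a)$ mean $ar_n\phi_\sigma(X)$, now with $m=\lceil r_n^{-1/s}\rceil$. This is allowed because $\epsilon_h\ge r_n$. One flip has divergence at most $Cr_n^2m^{-d}\le C/n$, so $\mathfrak R_V\ge cr_n^2$. This covers the case $\rho<2r_n$.

**The term $\epsilon_h^2\epsilon_q^2$.** Put $b=\epsilon_q/8$. Let $\sigma(x)$ take independent fair signs on $K$ cells of equal volume. Consider the laws

$$\begin{aligned}
P_\sigma:&\quad P(A=1\mid X)=\tfrac12+b\sigma(X),&&\mathbb E[Y(a)\mid X]=\epsilon_h\sigma(X),\\
Q:&\quad P(A=1\mid X)=\tfrac12,&&\mathbb E[Y(a)\mid X]=2(2a-1)b\epsilon_h.
\end{aligned}$$

All of them belong to the model. The target is $0$ under each $P_\sigma$ and $4b\epsilon_h$ under $Q$.

Averaged over $\sigma$, the probability of $(A,Y)=(a,y)$ given $X$ is $1/4+(2a-1)yb\epsilon_h/2$, the same as under $Q$. So the mixture of the $P_\sigma^n$ agrees with $Q^n$ on the event that no two observations share a cell. Their total variation distance is at most $n^2/K$. Taking $K$ large, Le Cam's two-point bound gives $\mathfrak R_V\ge c\epsilon_h^2\epsilon_q^2$. ∎

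## C. Proof of Corollary 1

Let $U_0$ be uniform on $\{\pm1\}^2$. Multiply it coordinatewise by an independent $\xi$ to obtain $V_0$, where

$$P(\xi=e)=\tfrac14(1+e_1/4+e_2/4+\kappa e_1e_2),\qquad\kappa=1/(4n).$$

Both $B$ and $B^*$ multiply the functions $1,u_1,u_2,u_1u_2$ by $1,\frac14,\frac14,\kappa$. The function $f=2+v_1$ belongs to $\mathcal F_Z\subset\mathcal F_W$, with partner $f'=1+\frac{16}{15}(1-v_1)$. For $\psi=u_1u_2$ we have

$$\|B^*\psi\|_2=\kappa\le t_n,\qquad B^*(\psi Bf)=2\kappa v_1v_2+v_2/16.$$

Thus $\rho_n\ge\epsilon/(16M)\ge2r_n$, and Theorem 1 gives the lower bound.

For plug-in regression, repeat Section B.1 with $m=\lceil r_n^{-1/s}\rceil$, $J=4$, and $\ell_V(g)$ equal to $g$ times the bounded plug-in response. The bias is at most $C\epsilon\|g\|$, and $\mathbb E\,\Xi^2\le Cr_n^2$. The risk is therefore at most $C(\epsilon^2+r_n^2\log n)\le C\epsilon^2$.

For a fixed channel, append to both $U_0$ and $V_0$ the same index $I\ge1$, with $P(I=i)\propto i^{-2}$, and use $\kappa=4^{-I}$. The same $f$ and the function $\psi=u_1u_21\{I=\lceil\log n\rceil\}$ give $\rho_n\ge c\epsilon/\log n$. ∎

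## D. Proof of Theorem 2

Constants may now depend on the channel. In each case, every derivative of $B^*\psi$ is bounded uniformly over $|\psi|\le4$. The same then holds for the ratios in Section 2.3. Approximate them by Taylor polynomials of any fixed degree $k$ on intervals of length $n^{-1/(2k)}$ that cover the circle or $[-\log n,\log n]$. For large $n$ this gives $J\le C_kn^{1/(2k)}\log n$. Hence one can take $J=n^{o(1)}$.

By homogeneity, we may compute $\omega_W$ with $\|f\|_\infty\le1$ and without the factor $M^{-1}$.

### D.1. The Gaussian Channel

Let $Q_{v_+,v_-}(\psi)=\mathbb E[\psi(U)\psi(U')]$, where $(U\pm U')/\sqrt2$ are independent centered normal variables with variances $v_\pm$. Let $W_0'$ be a conditionally independent replicate of $W_0$, and put $R_2=2R/(1+R)$.

Two independent posterior draws of $U_0$ have correlation $R$ when we condition on $W_0$. They have correlation $R_2$ when we condition on $(W_0,W_0')$. Therefore

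$$\|B^*\psi\|_2^2=Q_{1+R,1-R}(\psi),\qquad \|\mathbb E[\psi(U_0)\mid W_0,W_0']\|_2^2=Q_{1+R_2,1-R_2}(\psi).$$

Since $B^*(\psi Bf)=\mathbb E[\psi(U_0)f(W_0')\mid W_0]$ and $|f|\le1$,

$$\|B^*(\psi Bf)\|_2^2\le Q_{1+R_2,1-R_2}(\psi). \tag{7}$$

Put $\kappa=(1-R^2)^{-1/4}$ and $e_N(u)=\sqrt\kappa\,\mathsf h_N(\kappa u)$, where the $\mathsf h_N$ are the Hermite functions. The $e_N$ form an orthonormal basis of $L^2(du)$, and they are uniformly bounded by Cramér's inequality. For $|z|<1$, Mehler's formula states that

$$\sum_Nz^Ne_N(u)e_N(u')=\frac{\kappa}{\sqrt{\pi(1-z^2)}}\exp\Big\{-\frac{\kappa^2}4\Big[\frac{1-z}{1+z}(u+u')^2+\frac{1+z}{1-z}(u-u')^2\Big]\Big\}.$$

Write $\Lambda(y)=(1-y)/(1+y)$, $\lambda=\Lambda(\gamma)$ and $\lambda_2=\Lambda(\gamma/(1+R))$. Since $-\log\Lambda=2\operatorname{artanh}$, we have $\lambda_2=\lambda^\theta$.

At $z=\lambda$, Mehler's kernel is a multiple of the standard bivariate normal density with correlation $R$. Thus, for $\psi=\sum_N\psi_Ne_N\in L^2(du)$,

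$$\|B^*\psi\|_2^2=c\sum_N\lambda^N\psi_N^2. \tag{8}$$

Taking Gaussian expectations in Mehler's formula gives

$$\sum_Nz^NQ_{v_+,v_-}(e_N)=C\Big[\big\{1-z\Lambda\big(\tfrac1{\kappa^2v_+}\big)\big\}\big\{1-z\Lambda(\kappa^2v_-)\big\}\Big]^{-1/2}.$$

Take $v_-=1-R_2$, so that $\Lambda(\kappa^2v_-)=\lambda_2$. Let $v_+\in\{1+R,1+R_2\}$. Then $\kappa^2v_+>1$ and $\kappa^4v_+v_-\le1$, so $\Lambda(1/(\kappa^2v_+))\in(0,\lambda_2]$. Up to a constant, the coefficients of the series lie between those of $(1-\lambda_2z)^{-1/2}$ and $(1-\lambda_2z)^{-1}$. Hence

$$c\lambda^{\theta N}/\sqrt{N+1}\le Q_{v_+,1-R_2}(e_N)\le C\lambda^{\theta N}. \tag{9}$$

Clearly $0<\theta<1$. To see that $\theta>1/2$, put $y=\gamma/(1+R)=\gamma(1+\gamma^2)/2$. Then $\tanh(2\operatorname{artanh}y)=\gamma(1+\gamma^2)/(1+y^2)>\gamma$.

*Upper bound.* Let $t\le1/2$, and let $\psi$ be feasible for $\omega_W(t)$. Setting $\psi$ to zero outside $[-L,L]$, with $L=2\sqrt{\log(1/t)}$, changes it by at most $t$ in $L^2(\nu)$. By (8), the coefficients of the truncated function satisfy $|\psi_N|\le\min\{\sqrt{2L},Ct\lambda^{-N/2}\}$. The triangle inequality, (7) and (9) give

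$$\|B^*(\psi Bf)\|_2\le t+C\sqrt L\sum_N\lambda^{\theta N/2}\min\{1,t\lambda^{-N/2}\}\le C\sqrt L\,t^\theta.$$

*Lower bound.* Let $N$ be the least integer with $\lambda^{N/2}\le t$. By (8), $\psi=ce_N$ is feasible for a small constant $c$. We may assume that $U_0$ and $W_0$ are positively correlated. For $f_k(w)=e^{ikw}$, we then have $Bf_k(u)=e^{ik\sqrt Ru-(1-R)k^2/2}$. With $(U,U')$ standard bivariate normal of correlation $R$,

$$\int_{\mathbb R}\|B^*(\psi Bf_k)\|_2^2\,dk=C\,\mathbb E\Big[\psi(U)\psi(U')e^{-\frac{R(U-U')^2}{4(1-R)}}\Big]=C'Q_{1+R,1-R_2}(\psi).$$

The last equality holds because the exponential factor raises the precision of $(U-U')/\sqrt2$ from $1/(1-R)$ to $(1+R)/(1-R)=1/(1-R_2)$.

By (9), the integral is at least $ct^{2\theta}/\sqrt{N+1}$. Its integrand is at most $e^{-(1-R)k^2}$, so the range $|k|>N$ is negligible as $t\to0$. Some $k$ therefore has $\|B^*(\psi Bf_k)\|_2^2\ge ct^{2\theta}N^{-3/2}$. Passing to the real or imaginary part of $f_k$ gives $\omega_W(t)\ge t^{\theta+o(1)}$. This proves (a).

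### D.2. Channels on the Circle

Put $b_k=|\mathbb Ee^{ik\xi}|=b_{-k}>0$ and

$$\Omega(t)=\sup_{j,k\in\mathbb Z}b_jb_k\min\{1,t/b_{j+k}\}\in[t,1].$$

Take $f(w)=e^{ikw}$ and $\psi(u)=\min\{1,t/b_{j+k}\}e^{-i(j+k)u}$. Splitting both into real and imaginary parts shows that $\omega_W(t)\ge\Omega(t)/4$.

Conversely, let $(f,\psi)$ be feasible, with Fourier coefficients $f_k$ and $\psi_k$. The $j$th Fourier coefficient of $B^*(\psi Bf)$ has modulus at most $b_j$. By Cauchy–Schwarz, its modulus is also at most

$$\sum_kb_jb_k|f_k||\psi_{j-k}|\le\Omega(t)\sum_k|f_k||\psi_{j-k}|\max\{1,b_{j-k}/t\}\le\sqrt2\,\Omega(t).$$

For any $\delta\in(0,1)$ it follows that $\omega_W(t)^2\le\{2\Omega(t)^2\}^{1-\delta}\sum_jb_j^{2\delta}$. The sum is finite because the noise density is $C^\infty$. Hence $\omega_W(t)=\Omega(t)\,t^{o(1)}$.

If $b_jb_k\le b_{j+k}^\theta$ for all $j,k$ and some $\theta\in(0,1]$, then

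$$\Omega(t)\le\sup_{y>0}y^\theta\min\{1,t/y\}=t^\theta. \tag{10}$$

In (b), $b_k=e^{-c|k|^\alpha}$ and $|j|^\alpha+|k|^\alpha\ge\theta|j+k|^\alpha$, so (10) applies. For $\alpha\le1$ the matching bound is $\Omega(t)\ge t$. For $\alpha>1$, take $j=k$ to be the least positive integer with $b_{2k}\le t$. Then $\Omega(t)\ge b_k^2=b_{2k}^\theta=t^{\theta+o(1)}$.

In (c), the Lévy–Khintchine formula gives

$$-\log b_k=\sigma^2k^2/2+\int(1-\cos ky)\,\Pi(dy).$$

We have $(j+k)^2\le2j^2+2k^2$ and $1-\cos(x+y)\le2(1-\cos x)+2(1-\cos y)$. Therefore $b_jb_k\le b_{j+k}^{1/2}$, and (10) applies with $\theta=1/2$. ∎
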